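# Nested AdaLoss: The loss alone gives a nearly instance-optimal stepsize

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast stochastic gradient descent can be on a given problem under the best possible stepsize rule. For noiseless Gaussian linear regression, the answer is governed by one quantity: cut the spectrum into bands, multiply their stochastic condition numbers, and minimize over the cuts. Up to a polylogarithmic factor per band, this is a lower bound for rules that know the covariance, the solution, the whole past and the current loss. Up to such a factor, it is also attained by one variant of AdaLoss, which divides a fixed sequence by the square root of the current loss. The bounds agree up to an exponent $1+o(1)$ on a broad class of high-dimensional problems. In fixed dimension, the number of iterations is polylogarithmic in the condition number. The upper bound extends to full-batch training of wide two-layer ReLU networks.

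## 1 Introduction

Stochastic gradient descent (SGD) leaves one scalar to be chosen at each iteration, the stepsize. Adaptive methods choose it from what they observe. AdaGrad-Norm (Ward et al., 2020) accumulates squared gradient norms. Wu, Xie, Du and Ward (2021) proposed to accumulate the loss, which the forward pass already provides:

$$
\textbf{AdaLoss}\qquad \mathbf w_{t+1}=\mathbf w_t-\frac{\eta}{b_{t+1}}\nabla f_t(\mathbf w_t),\qquad b_{t+1}^2=b_t^2+\alpha f_t(\mathbf w_t).
$$

They analyzed this method in linear regression and in wide two-layer networks. They also asked for the iteration complexity of adaptive methods and for the optimal stepsize.

The usual benchmark for an adaptive method is the best constant stepsize. A stronger benchmark is the best rule of any form, designed with full knowledge of the problem. This leads to two questions.

> *How many iterations does SGD need on a given problem under the best stepsize rule?*
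>
> *Can one rule that sees only the loss match this number?*

**Contributions.** For a band $I$ of consecutive eigenvalues of the covariance and batch size $B$, let

$$
\kappa_I=\frac{\max_{i\in I}\lambda_i+B^{-1}\sum_{i\in I}\lambda_i}{\min_{i\in I}\lambda_i}.
$$

Tuned constant-step SGD is governed by $\kappa_I$ for the whole spectrum. We show that optimal stepsize control is governed by

$$
\min_{\text{partitions into bands}}\ \prod_I\kappa_I, \tag{1}
$$

with a polylogarithmic correction to each factor. The gaps between bands enter only through these logarithms.

First, we introduce *Nested AdaLoss*, which attains (1) for every covariance in a single run (Theorem 3.1). It is given no information about the bands and does not estimate them.

Second, we prove the corresponding lower bound for every covariance (Theorem 3.2). The competing rule may know the problem and the whole past, read the current loss, and take steps of any size and sign. Together the bounds give instance optimality in high dimension (Corollary 3.1).

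Third, we prove the upper bound for over-parameterized two-layer ReLU networks, at a width independent of the target accuracy (Theorem 4.1).

**Related Work.** The closest work falls into two groups.

*Adaptive stepsizes under interpolation.* Constant-step rates appear in Strohmer and Vershynin (2009) and Ma et al. (2018). Jain et al. (2018) improve them by momentum. Xie et al. (2020) and Wu et al. (2021) prove linear rates for AdaGrad-Norm and AdaLoss after a burn-in. Collins-Woodfin et al. (2024) compare adaptive rules with the best constant stepsize in the Gaussian model used here. These guarantees are polynomial in the condition number. We know of no earlier lower bound of the form (1) for individual covariances against general adaptive rules.

*Long steps.* Long steps accelerate gradient descent on quadratics (Young, 1953) and on smooth convex functions (see Altschuler and Parrilo, 2026). Bai and Zhou (2026) determine the worst-case value of predetermined schedules under additive noise. Oymak (2021) and Goujaud et al. (2022) exploit a spectrum with two clusters.

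Closest to our upper bound is the Big-Step-Little-Step method of Kelner et al. (2022). The idea of repairing each long step recursively is theirs, as is the resulting product of condition numbers. They also give a stochastic variant and a worst-case lower bound for deterministic methods. Their stepsizes are computed from the locations of the bands, which must be supplied or searched for. Here, division by the loss lets one sequence serve all spectra, at any fixed batch size.

Normalized steps with geometrically decaying lengths are classical (Goffin, 1977). For $B=1$, our update is SGD on the absolute loss, studied with Gaussian data by Pesme and Flammarion (2020).

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $[\mathbf v]_i$ is a coordinate of $\mathbf v$. For a finite sequence $U$, we write $cU$ for its entrywise multiple. Its *energy* is the sum of its squared entries. Throughout, $\Lambda\ge256$ is an integer that bounds the logarithms of the problem parameters.

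## 2 Nested AdaLoss Stepsize

We change AdaLoss in two ways: the denominator keeps only the current loss, and the numerator follows a fixed sequence.

Let $q=\lceil3\log_2\Lambda\rceil$ and $U_0=(1)$. For $1\le p\le4\Lambda$, the sequence $U_p$ begins with $U_{p-1}$. If $p\ge q$, it continues with *stages* $s=0,\dots,6\Lambda-1$. Stage $s$ is the concatenation of the *sub-blocks*

$$
\frac{2^{-s}}{8\Lambda\sqrt\ell}\;U_{p-q-\lceil\log_2\ell\rceil},\qquad \ell=1,\dots,2^{p-q}. \tag{2}
$$

Every $U_p$ starts with $1$. By Lemma C.1, its length $T_p$ is at most $2^p$ and its energy is at most $2$.

> **Algorithm 1: Nested AdaLoss**
>
> **Input:** $\mathbf w_0$, $\Lambda$ and a scale $\eta$ (by default $\eta=4^\Lambda$). Let $(\eta_0,\eta_1,\dots)=\eta U_{4\Lambda}$.
>
> **For** $t=0,1,\dots,T_{4\Lambda}-1$:
> 1. Draw a batch, with loss $f_t$.
> 2. Set $b_{t+1}^2\leftarrow2f_t(\mathbf w_t)$.
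> 3. Set $\mathbf w_{t+1}\leftarrow\mathbf w_t-(\eta_t/b_{t+1})\nabla f_t(\mathbf w_t)$, with no move if $b_{t+1}=0$.

The numerators can be generated with $O(\Lambda)$ counters, and no gradient norm is computed.

The normalization has a simple effect in suitable coordinates. Each step adds noise whose size is set by $\eta_t$ alone, while its mean acts mostly on the eigenvalues that currently dominate the loss. The sequence therefore controls the total noise, and the loss selects the band on which progress is made.

## 3 Nested AdaLoss in Linear Regression

At each iteration we draw $B\ge1$ fresh samples $\mathbf x\sim N(0,\mathbf H)$ in $\mathbb R^d$, with labels $y=\langle\mathbf x,\mathbf w^*\rangle$. The loss $f_t$ is the batch average of $\frac12(\langle\mathbf x,\mathbf w\rangle-y)^2$. The population loss is

$$
F(\mathbf w)=\tfrac12(\mathbf w-\mathbf w^*)^\top\mathbf H(\mathbf w-\mathbf w^*).
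$$

The eigenvalues of $\mathbf H$ are $\lambda_1\ge\dots\ge\lambda_d>0$, and $\varepsilon$ is the target accuracy.

**Assumption 3.1.** Each of $d$, $\lambda_1$, $1/\lambda_d$, $F(\mathbf w_0)$ and $1/\varepsilon$ is at most $2^\Lambda$.

**Definition 3.1.** An *octave* is a nonempty set $\{i:2^{-j-1}<\lambda_i/\lambda_1\le2^{-j}\}$ with integer $j\ge0$. A *band* is a union of consecutive octaves. For a band $I$, put

$$
\mu_I=\min_{i\in I}\lambda_i,\qquad \tau_I=\max_{i\in I}\lambda_i+\frac1B\sum_{i\in I}\lambda_i,\qquad \kappa_I=\frac{\tau_I}{\mu_I}.
$$

Minimizing over partitions of the spectrum into bands, define

$$
\Psi^+=\min\prod_I\big(\Lambda^{18}\kappa_I\big),\qquad \Psi^-=\min\prod_I\max\{1,\Lambda^{-10}\kappa_I\}.
$$

The partition with one band shows that $\Psi^-\le\Psi^+\le\Lambda^{18}2^{3\Lambda+1}\le2^{4\Lambda}$.

**Theorem 3.1 (Nested AdaLoss Convergence).** *Under Assumption 3.1, run Algorithm 1 with $\eta=4^\Lambda$. With probability at least $1-e^{-\Lambda^2/3}$,*

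$$
F(\mathbf w_{T_p})\le\varepsilon\qquad\text{for every integer }p\text{ with }\log_2\Psi^+\le p\le4\Lambda .
$$

*For these $p$ we also have $\mathbb E F(\mathbf w_{T_p})\le\varepsilon$. In particular, $2\Psi^+$ iterations suffice.*

We compare this with the following class of rules.

**Definition 3.2.** An *informed rule* runs $\mathbf w_{t+1}=\mathbf w_t-\gamma_t\nabla f_t(\mathbf w_t)$. The stepsize $\gamma_t\in\mathbb R$ may be any measurable function of $\mathbf H$, $\mathbf w^*$, $\mathbf w_0$, all earlier batches, independent randomness, and the current loss $f_t(\mathbf w_t)$.

This class contains AdaLoss, Algorithm 1, every schedule tuned to the instance, and every rule based on past gradients.

**Theorem 3.2 (Lower Bound for Every Covariance).** *Under Assumption 3.1, suppose that each octave contributes at least $\varepsilon_0>0$ to $F(\mathbf w_0)$. Then every informed rule satisfies*

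$$
\mathbb P\Big(\min_{t<\Psi^-}F(\mathbf w_t)\le\varepsilon\Big)\le\frac{11\varepsilon}{\varepsilon_0}+2^{-\Lambda}.
$$

The product has the same origin in both theorems. A step long enough to make progress on one band raises the error in the bands above it. Those bands must then be solved again, once per long step.

Let $T^*$ be the least number of iterations within which some informed rule reaches loss $\varepsilon$ with probability at least $1/2$.

**Corollary 3.1 (Instance Optimality).** *In the setting of Theorem 3.2, let $\varepsilon\le\varepsilon_0/44$ and $\xi\in(0,1]$. Let $\nu$ be the number of octaves with fewer than $B\Lambda^{38/\xi}$ eigenvalues. Then*

$$
\Psi^-\le T^*\le2\Psi^+\le2\Lambda^{28\nu}(T^*)^{1+\xi}.
$$

For example, take $B=1$ and $\Lambda=O(\log d)$, so that $\Psi^-\ge d^{1-o(1)}$. If $\nu=o(\log d/\log\log d)$ for every fixed $\xi$, then Algorithm 1 needs $(T^*)^{1+o(1)}$ iterations. Full knowledge of the problem then saves only a subpolynomial factor over reading the loss.

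**Examples.** Take $B=1$ and the hypotheses of Corollary 3.1.

*Separated clusters.* Suppose $\mathbf H$ has $k$ distinct eigenvalues, with multiplicities $d_1,\dots,d_k$ and consecutive ratios at least $d$. Each $\kappa_I$ is at least the product of the multiplicities in $I$. Hence

$$
T^*=d_1d_2\cdots d_k\cdot\Lambda^{\pm O(k)},
$$

and Algorithm 1 attains this bound.

*Power laws.* Let $\lambda_i=i^{-a}$ with fixed $a>1$. A band from index $c$ to $c'$, other than the last octave alone, has $\kappa_I\gtrsim c\,(c'/c)^a$. Once $c$ exceeds a large multiple of $\Lambda^{10}$, the first factor cancels $\Lambda^{-10}$ and the second telescopes. Thus $T^*\ge d^a\Lambda^{-O(1)}$. Here no informed rule improves on the constant-step complexity $O(d^a\Lambda)$ by more than a polylogarithmic factor.

*Fixed dimension.* Taking each octave as a band gives $\Psi^+\le(4\Lambda^{18})^d$. This is polylogarithmic in $\kappa=\lambda_1/\lambda_d$, and feedback is necessary for such a bound.

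Indeed, a method with predetermined coefficients, even with momentum, has $\mathbb E\mathbf w_T-\mathbf w^*=P(\mathbf H)(\mathbf w_0-\mathbf w^*)$. Here $P$ is a fixed polynomial of degree at most $T$ with $P(0)=1$. By Jensen's inequality and the extremal property of Chebyshev polynomials, halving the expected loss on all problems $\mathbf H=\mathrm{diag}(1,\lambda,1/\kappa)$, $\lambda\in[1/\kappa,1]$, requires $T=\Omega(\sqrt\kappa)$.

## 4 Nested AdaLoss in Two-Layer Networks

We use the model of Du et al. (2019) and Wu et al. (2021). The predictions on $n$ training points and the loss are

$$
u_i=\frac1{\sqrt m}\sum_{l=1}^m a_l\max\{\langle\mathbf w_l,\mathbf x_i\rangle,0\},\qquad L(\mathbf W)=\tfrac12\|\mathbf u-\mathbf y\|^2 .
$$

Independently, $\mathbf w_l(0)\sim N(0,\mathbf I)$ and $a_l$ is uniform on $\{\pm1\}$. Only the first layer is trained. The limiting Gram matrix is

$$
\mathbf H^\infty_{ij}=\langle\mathbf x_i,\mathbf x_j\rangle\;\mathbb P_{\mathbf w\sim N(0,\mathbf I)}\big(\langle\mathbf w,\mathbf x_i\rangle\ge0,\ \langle\mathbf w,\mathbf x_j\rangle\ge0\big).
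$$

**Assumption 4.1.** We have $\|\mathbf x_i\|=1$, $|y_i|\le1$ and $\lambda_0=\lambda_{\min}(\mathbf H^\infty)>0$. Both $n$ and $1/\lambda_0$ are at most $2^\Lambda$.

We run Algorithm 1 with $f_t=L$ in rounds. A round that starts with $\|\mathbf u-\mathbf y\|=R$ uses $\eta=2^\Lambda R$. It ends as soon as $\|\mathbf u-\mathbf y\|\le R/2$.

**Theorem 4.1 (Convergence for Two-layer Networks).** *Under Assumption 4.1, let $\delta\in(0,1)$ and $m\ge2^{21\Lambda}\delta^{-3}$. With probability at least $1-\delta$, for every $\varepsilon\in(0,1)$, the loss reaches $\varepsilon$ within*

$$
2\Big\lceil\tfrac12\log_2\frac{3n}{\delta\varepsilon}\Big\rceil\cdot\min\prod_I\Big(2\Lambda^{18}\,\frac{\max_{i\in I}\lambda_i}{\min_{i\in I}\lambda_i}\Big)
$$

*iterations. The minimum is over partitions of the spectrum of $\mathbf H^\infty$ into bands.*

For the least admissible $\Lambda$, the width is polynomial in $n$, $1/\lambda_0$ and $1/\delta$. One band recovers, up to logarithms, the rate $\|\mathbf H^\infty\|/\lambda_0$ that Wu et al. (2021) prove for tuned gradient descent. If the spectrum lies in a bounded number of intervals of bounded ratio, the count is $\mathrm{polylog}(n/\lambda_0)\log(n/(\delta\varepsilon))$, wherever those intervals are.

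## Broader Impact

These results support the premise of AdaLoss that the loss is enough to choose a stepsize. They also identify the spectra on which stepsize adaptation can pay off.

The results are asymptotic, and the present powers of $\Lambda$ are too large for practice. The lower bound is proved only for fresh Gaussian samples, and it excludes rules that inspect the current gradient. It can be loose when many octaves contain few eigenvalues relative to the batch size. We prove no matching lower bound for networks.

## References

- J. Altschuler and P. Parrilo. Stepsize hedging: an alternative mechanism for accelerating gradient descent. arXiv:2605.31386, 2026.
- L. Bai and B. Zhou. A near optimal stepsize schedule for stochastic gradient method in smooth convex optimization. arXiv:2612.38556, 2026.
- E. Collins-Woodfin, I. Seroussi, B. García Malaxechebarría, A. Mackenzie, E. Paquette and C. Paquette. The high line: exact risk and learning rate curves of stochastic adaptive learning rate algorithms. arXiv:2405.19585, 2024.
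- S. Du, X. Zhai, B. Póczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
- J.-L. Goffin. On convergence rates of subgradient optimization methods. Math. Programming, 1977.
- B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor and F. Pedregosa. Super-acceleration with cyclical step-sizes. AISTATS, 2022.
- P. Jain, S. Kakade, R. Kidambi, P. Netrapalli and A. Sidford. Accelerating stochastic gradient descent for least squares regression. COLT, 2018.
- J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan. Big-Step-Little-Step: efficient gradient methods for objectives with multiple scales. COLT, 2022.
- S. Ma, R. Bassily and M. Belkin. The power of interpolation. ICML, 2018.
- S. Oymak. Provable super-convergence with a large cyclical learning rate. IEEE Signal Processing Letters, 2021.
- S. Pesme and N. Flammarion. Online robust regression via SGD on the $\ell_1$ loss. NeurIPS, 2020.
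- T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. J. Fourier Anal. Appl., 2009.
- R. Ward, X. Wu and L. Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. JMLR, 2020.
- X. Wu, Y. Xie, S. Du and R. Ward. AdaLoss: a computationally-efficient and provably convergent adaptive gradient method. arXiv:2109.08282, 2021.
- Y. Xie, X. Wu and R. Ward. Linear convergence of adaptive stochastic gradient descent. AISTATS, 2020.
- D. Young. On Richardson's method for solving linear systems with positive definite matrices. J. Math. and Physics, 1953.

# Appendix

Appendix A proves the results on linear regression, Appendix B treats two-layer networks, and Appendix C contains two technical lemmas.

## A Linear Regression

Work in an eigenbasis of $\mathbf H$ and put

$$
\mathbf v_t=\mathbf H^{-1/2}(\mathbf w_t-\mathbf w^*),\qquad \mathbf r_t=\mathbf H\mathbf v_t,\qquad \hat{\mathbf r}_t=\mathbf r_t/\|\mathbf r_t\|.
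$$

Then $F(\mathbf w_t)=\frac12\|\mathbf r_t\|^2$. This change of variables mirrors the standard duality between the Kaczmarz method and coordinate descent.

Write the batch as $\mathbf Z_t\mathbf H^{1/2}$, where $\mathbf Z_t\in\mathbb R^{B\times d}$ is standard Gaussian, and let $\chi_t=\|\mathbf Z_t\hat{\mathbf r}_t\|$. Given the past, $\mathbf Z_t\hat{\mathbf r}_t$ and $\mathbf Z_t(\mathbf I-\hat{\mathbf r}_t\hat{\mathbf r}_t^\top)$ are independent. Hence

$$
\mathbf Z_t^\top\mathbf Z_t\hat{\mathbf r}_t=\chi_t(\chi_t\hat{\mathbf r}_t+\boldsymbol\zeta_t),
$$

where $\boldsymbol\zeta_t\sim N(0,\mathbf I-\hat{\mathbf r}_t\hat{\mathbf r}_t^\top)$ given the past and $\chi_t$. The current loss and a step of size $\gamma_t$ satisfy

$$
2f_t(\mathbf w_t)=\frac{\chi_t^2\|\mathbf r_t\|^2}{B},\qquad 
\mathbf v_{t+1}=\mathbf v_t-\frac{\gamma_t\chi_t\|\mathbf r_t\|}{B}(\chi_t\hat{\mathbf r}_t+\boldsymbol\zeta_t). \tag{3}
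$$

### A.1 Proof of Theorem 3.1

Both upper bounds follow from one deterministic statement. Write $E(a,b)=\sum_{a\le t<b}\eta_t^2$.

**Proposition A.1.** *Let $d,\lambda_1,1/\lambda_d\le2^\Lambda$ and $\log_2\Psi^+\le p\le4\Lambda$. Let $(\eta_t)=\eta U_p$ and $\beta\in[\frac12,1]$. Suppose that for $t<T_p$ we have $\mathbf v_t\ne0$ and*

$$
\mathbf v_{t+1}=\mathbf v_t-\eta_t(\beta\hat{\mathbf r}_t+\boldsymbol\omega_t). \tag{4}
$$

*Suppose also that for every coordinate $i$ and all $a<b\le T_p$,*

$$
\Big|\sum_{a\le t<b}\eta_t[\boldsymbol\omega_t]_i\Big|\le\Lambda\sqrt{E(a,b)/B}. \tag{5}
$$

*If $\|\mathbf r_0\|\le2^{-\Lambda}\eta$, then $\|\mathbf r_{T_p}\|\le2^{-3\Lambda}\eta$.*

We first deduce the theorem. The case $\mathbf v_0=0$ is trivial. Otherwise all $\mathbf v_t$ are almost surely nonzero. By (3), Algorithm 1 satisfies (4) with

$$
\beta=\frac{\mathbb E\chi_t}{\sqrt B}\in\big[\sqrt{2/\pi},1\big],\qquad 
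\boldsymbol\omega_t=\frac{(\chi_t-\mathbb E\chi_t)\hat{\mathbf r}_t+\boldsymbol\zeta_t}{\sqrt B}.
$$

By Gaussian concentration, $\chi_t-\mathbb E\chi_t$ is sub-Gaussian with variance proxy $1$. Given the past, each $[\boldsymbol\omega_t]_i$ is therefore centered and sub-Gaussian with proxy $1/B$. Azuma's inequality and a union bound show that (5) holds for the whole run, except with probability $2^{9\Lambda+1}e^{-\Lambda^2/2}\le e^{-\Lambda^2/3}$.

Since $\|\mathbf r_0\|\le2^\Lambda=2^{-\Lambda}\eta$, the proposition gives $F(\mathbf w_{T_p})\le2^{-2\Lambda-1}\le\varepsilon/2$.

For the expectation, note that $\sum_t\eta_t\le\sqrt2\cdot2^{4\Lambda}$. Also, $\|\chi_t\hat{\mathbf r}_t+\boldsymbol\zeta_t\|/\sqrt B$ has $L^4$ norm at most $2\sqrt d$. So $F(\mathbf w_{T_p})$ has $L^2$ norm at most $2^{12\Lambda}$. By Cauchy–Schwarz, the exceptional event contributes at most $2^{12\Lambda}e^{-\Lambda^2/6}\le\varepsilon/2$. ∎

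### A.2 Proof of Proposition A.1

For a band $I$, define the seminorms

$$
\|\mathbf v\|_I^2=\sum_{i\in I}\lambda_i[\mathbf v]_i^2,\qquad R_I(\mathbf v)^2=\sum_{i\in I}\lambda_i^2[\mathbf v]_i^2.
$$

They satisfy $\sqrt{\mu_I}\|\mathbf v\|_I\le R_I(\mathbf v)\le\sqrt{\tau_I}\|\mathbf v\|_I$. Also set

$$
\Gamma(a,b)=\sum_{a\le t<b}\frac{\eta_t}{2\|\mathbf r_t\|},\qquad 
\Pi(a,b)=\prod_{a\le t<b}\Big(\mathbf I-\frac{\beta\eta_t}{\|\mathbf r_t\|}\mathbf H\Big)_+,\qquad 
\mathbf e(a,b)=\mathbf v_b-\Pi(a,b)\mathbf v_a,
$$

where the positive part is taken entrywise. The diagonal matrix $\Pi=\Pi(a,b)$ lies between $0$ and $e^{-\Gamma\mathbf H}$, with $\Gamma=\Gamma(a,b)$. It increases neither seminorm. Since $\lambda e^{-2\lambda\Gamma}\le1/\Gamma$,

$$
\|\Pi\mathbf v\|_I\le e^{-\mu_I\Gamma}\|\mathbf v\|_I,\qquad 
R_I(\Pi\mathbf v)^2\le\min\{\tau_I,1/\Gamma\}\,\|\mathbf v\|_I^2. \tag{6}
$$

**Lemma A.1 (Accumulated Noise).** $\|\mathbf e(a,b)\|_I\le2\Lambda\sqrt{\tau_IE(a,b)}$.

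*Proof.* Fix a coordinate $i$ and let $c_t=(1-\beta\eta_t\lambda_i/\|\mathbf r_t\|)_+$. Then

$$
[\mathbf v_{t+1}]_i=c_t[\mathbf v_t]_i+o_t-\eta_t[\boldsymbol\omega_t]_i,
$$

where $|o_t|\le\eta_t|[\hat{\mathbf r}_t]_i|$, and $o_t\neq0$ only if $c_t=0$. When we unroll the recursion, at most one $o_t$ survives.

The noise terms receive the weights $\prod_{t<t'<b}c_{t'}$, which increase with $t$ up to $1$. Their weighted sum is thus a convex combination of tail sums, each bounded by (5). Hence

$$
|[\mathbf e(a,b)]_i|\le\Lambda\sqrt{E(a,b)/B}+\Big(\sum_{a\le t<b}\eta_t^2[\hat{\mathbf r}_t]_i^2\Big)^{1/2}.
$$

Take the seminorm $\|\cdot\|_I$ and use $\|\hat{\mathbf r}_t\|=1$. ∎

Fix a partition $I_1,\dots,I_k$ attaining $\Psi^+$, listed from the largest eigenvalues down. We have $k\le\log_2\Psi^+\le4\Lambda$. In the rest of this subsection, the subscript $i$ stands for $I_i$, and $>j$ stands for $I_{j+1}\cup\dots\cup I_k$. Put $K=\Lambda^{14}$.

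Merging $I_{i-1}$ and $I_i$ cannot lower the product, so $\Lambda^{18}\tau_{i-1}\tau_i/\mu_{i-1}\le\tau_{i-1}+\tau_i$. Since $\tau_{i-1}\ge\mu_{i-1}$, this gives $\mu_{i-1}\ge(\Lambda^{18}-1)\tau_i\ge2K\tau_i$. Thus the $\tau_i$ decrease, and

$$
\|\mathbf v\|_i\le\frac{\sqrt{\tau_i}}{2K\tau_c}\|\mathbf H\mathbf v\|\qquad\text{whenever }i<c. \tag{7}
$$

Let $N_i=\lceil5K\kappa_i\rceil$ and $p_j=\sum_{i\le j}(q+\lceil\log_2N_i\rceil)$. Then $2^{p_k}\le\prod_i(24\Lambda^{17}\kappa_i)\le\Psi^+$.

The next lemma says that a long enough block brings the loss in the first $j$ bands down to the level of the remaining ones.

**Lemma A.2 (Solving the First $j$ Bands).** *Let $0\le j\le k$. Suppose the numerators on $[a,b)$ are $\theta U_p$, for some $\theta>0$ and $p_j\le p\le4\Lambda$. Let $G\ge2^{-3\Lambda}\theta$, and assume:*

- **(H1)** $\|\mathbf v_a\|_i\le\Lambda^2\theta\sqrt{\tau_i}$ *for all $i\le j$.*
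- **(H2)** $R_{>j}(\mathbf v_t)\le(1-j/k)G$ *for all $t\in[a,b]$.*

*Then $\|\mathbf r_b\|\le G$.*

Proposition A.1 is the case $j=k$, $\theta=\eta$, $G=2^{-3\Lambda}\eta$. Condition (H2) is then empty, and (H1) holds because $\|\mathbf v_0\|_i\le2^{-\Lambda}\eta/\sqrt{\mu_i}\le\eta\sqrt{\tau_i}$.

*Proof.* We use strong induction on $j$. For $j=0$, (H2) contains the conclusion. Let $j\ge1$.

Let stage $s$ start at time $a_s$, with $a_{6\Lambda}=b$, and put $\sigma_s=2^{-s}\theta/(8\Lambda)$. By Lemma C.1, stage $s$ has energy at most $8\Lambda\sigma_s^2$. Over any part of that stage, Lemma A.1 gives

$$
\|\mathbf e\|_i\le6\Lambda^{3/2}\sigma_s\sqrt{\tau_i}. \tag{8}
$$

Define the *active band* $c(s)$ as the largest $i\le j$ with $K\tau_i\sigma_s\ge G$, or $0$ if there is none. It is nonincreasing in $s$. Since $\tau_i\le2^{2\Lambda+1}$, we have $c(6\Lambda)=0$.

We prove two invariants by induction on $s$.

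- **(I1)** On each band $i\le j$, we can write $\mathbf v_{a_s}=\mathbf g+\mathbf h$ with $\|\mathbf g\|_i\le16\Lambda^3\sigma_s\sqrt{\tau_i}$ and $R_i(\mathbf h)\le sG/(48\Lambda^2)$.
- **(I2)** For $i<c(s)$, we have $\|\mathbf v_{a_s}\|_i\le\Lambda^2\sigma_s\sqrt{\tau_i}$.

They imply the lemma. At $s=6\Lambda$, (I1) and $c(s)=0$ give $R_i(\mathbf v_b)\le16\Lambda^{-11}G+G/(8\Lambda)\le G/k$ for each $i\le j$. Adding (H2) gives $\|\mathbf r_b\|\le G$.

**Step 1: the start.** The prefix $\theta U_{p-1}$ has energy at most $2\theta^2$. By (H1) and Lemma A.1, throughout the prefix,

$$
\|\mathbf v_t\|_i\le2\Lambda^2\theta\sqrt{\tau_i}=16\Lambda^3\sigma_0\sqrt{\tau_i}\qquad(i\le j).
$$

This gives (I1) with $\mathbf h=0$.

If $c=c(0)\ge1$, put $G'=K\tau_c\sigma_0\ge G$. The same bound gives $R_i(\mathbf v_t)\le G'/k$ for $c\le i\le j$. So the lemma for $c-1$ applies to the prefix and yields $\|\mathbf r_{a_0}\|\le G'$. Now (7) gives (I2).

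For the remaining steps, assume the invariants at stage $s$, and write $\sigma=\sigma_s$ and $c=c(s)$.

**Step 2: bands $c<i\le j$.** Here $K\tau_i\sigma<G$. By (I1) and (8), throughout the stage,

$$
R_i(\mathbf v_t)\le20\Lambda^3\tau_i\sigma+\frac{sG}{48\Lambda^2}\le\frac{(s+1)G}{48\Lambda^2}\le\frac Gk. \tag{9}
$$

So (I1) holds on these bands at the next stage, with $\mathbf g=0$. If $c=0$, nothing else is needed. Assume from now on that $c\ge1$.

**Step 3: the loss after each sub-block.** Put

$$
\tau=\tau_c,\qquad G_\ell=\frac{K\tau\sigma}{\sqrt\ell},\qquad \bar\gamma=\frac1{3K\tau}.
$$

Let $N\ge1$ be the largest $\ell\le N_c$ with $G_\ell\ge G$. We claim that

$$
\|\mathbf r\|\le G_\ell\quad\text{at the end of sub-block }\ell,\qquad 1\le\ell\le N. \tag{10}
$$

Assume (10) for indices below $\ell$. Each sub-block $\ell'\in[2,\ell]$ begins with the numerator $\sigma/\sqrt{\ell'}$. It therefore contributes at least $\sigma/(2\sqrt{\ell'}G_{\ell'-1})\ge\bar\gamma$ to $\Gamma$.

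We first bound $R_c(\mathbf v_t)$ for $t$ in sub-block $\ell$, endpoints included. Split $[a_s,t)$ into pieces $u=0,\dots,\lfloor\log_2\ell\rfloor$. Piece $u$ consists of the sub-blocks $\ell'$ with $2^u\le\ell+1-\ell'<2^{u+1}$, cut off at $t$. Then

$$
\mathbf v_t=\Pi(a_s,t)\mathbf v_{a_s}+\sum_{\text{pieces }[a',b')}\Pi(b',t)\,\mathbf e(a',b').
$$

Piece $u$ has energy at most $32\Lambda\sigma^22^u/\ell$. If $2^{u+2}\le\ell$, this holds because all its indices are at least $\ell/2$. Otherwise it follows from the bound for the whole stage.

At least $2^u-2$ complete sub-blocks follow piece $u$. Using $\tau\le1/\bar\gamma$ when $u\le1$, we obtain

$$
\min\{\tau,1/\Gamma(b',t)\}\le\frac{2}{2^u\bar\gamma},\qquad 
\min\{\tau,1/\Gamma(a_s,t)\}\le\frac4{\ell\bar\gamma}.
$$

By (6) and Lemma A.1, each piece contributes at most $28\Lambda^{3/2}K^{-1/2}G_\ell$ to $R_c(\mathbf v_t)$. The part $\mathbf g$ contributes at most $56\Lambda^3K^{-1/2}G_\ell$, and $\mathbf h$ at most $G/(8\Lambda)$. There are at most $4\Lambda+1$ pieces, so

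$$
R_c(\mathbf v_t)\le64\Lambda^{-4}G_\ell+\frac{G}{8\Lambda}\le\frac{G_\ell}k. \tag{11}
$$

We now apply the lemma for $c-1$ to sub-block $\ell$, with scale $\sigma/\sqrt\ell$ and target $G_\ell\ge G$. Its hypotheses hold:

- The index of the sub-block is $p-q-\lceil\log_2\ell\rceil\ge p_{c-1}$.
- (H1) is (I2) when $\ell=1$. For $\ell\ge2$, it follows from (7) and (10) at $\ell-1$.
- (H2) follows by adding (9), (11) and the original (H2).

This proves (10).

**Step 4: the active band.** Take $\Pi$, $\mathbf e$ and $\Gamma$ over the whole stage. Step 3 gives $\Gamma\ge(N-1)\bar\gamma$.

If $N=N_c$, then $\mu_c\Gamma\ge3/2$, so $\|\Pi\mathbf g\|_c\le\|\mathbf g\|_c/4$. By (8), the parts $\Pi\mathbf g+\mathbf e$ and $\Pi\mathbf h$ satisfy (I1) at the next stage.

If $N<N_c$, then $G_{N+1}<G$ and $\min\{\tau,1/\Gamma\}\le3/((N+1)\bar\gamma)$. By (6),

$$
R_c(\Pi\mathbf g)\le48\Lambda^3K^{-1/2}G_{N+1}\le\frac{G}{48\Lambda^2}.
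$$

In this case the parts $\mathbf e$ and $\Pi\mathbf g+\Pi\mathbf h$ satisfy (I1).

**Step 5: bands $i<c$.** By (7) and (10), we have $\|\mathbf v\|_i\le\frac12\sigma\sqrt{\tau_i}$ after the first sub-block. Then (8) gives

$$
\|\mathbf v_{a_{s+1}}\|_i\le(\tfrac12+6\Lambda^{3/2})\sigma\sqrt{\tau_i}\le\Lambda^2\sigma_{s+1}\sqrt{\tau_i}.
$$

This gives (I1) on these bands with $\mathbf h=0$. It also gives (I2), because $c(s+1)\le c$. ∎

### A.3 Proof of Theorem 3.2

We build a weighted geometric mean of the errors in the octaves that no stepsize can decrease quickly.

Number the octaves $1,\dots,J$ from the top, so that $J\le3\Lambda$. Let octave $j$ have $d_j$ eigenvalues, the largest being $L_j$, and put $\rho_j=d_j/B$. Call the octave *thick* if $\rho_j\ge\Lambda^6$, and *thin* otherwise.

Let $\psi_j$ be the value of $\Psi^-$ for the first $j$ octaves, with $\psi_0=1$. A thin octave, taken as a band by itself, contributes a factor $1$. If no octave is thick, then $\Psi^-=1$ and the theorem is immediate. Otherwise,

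$$
W:=\sum_{j\text{ thick}}\psi_j\ge\Psi^-.
$$

**Lemma A.3 (Progress of One Step).** *For $\gamma>0$, let $z_j=\gamma L_j$ and $M_j=1-2z_j+\rho_jz_j^2/(8\Lambda^2)$. Then $M_j>0$ for thick $j$, and*

$$
\sum_{j\text{ thick}}\psi_j\log M_j\ge-1.
$$

*Proof.* A thick octave is of one of three kinds.

- It is *gaining* if $\rho_jz_j\le16\Lambda^2$. Then $z_j\le16\Lambda^{-4}$ and $\log M_j\ge-4z_j$.
- It is *excited* if $\rho_jz_j\ge\Lambda^6$. Then $\log M_j\ge\frac12\min\{1,\Lambda^4z_j/16\}$.
- In the remaining case, $\log M_j\ge0$.

Let $P$ be the sum of $\psi_i\log M_i$ over excited octaves. It suffices to show that every gaining $j$ satisfies

$$
4z_j\psi_j\le(1+P)/J. \tag{12}
$$

Let $i<j$ be the last excited octave before $j$, or $0$ if there is none. A thick octave with $z\ge1$ is excited. So among the octaves $i+1,\dots,j$, those with $z\ge1$ are thin, and they come first.

The others form a band $I$ ending at $j$. Each of its octaves has $z<1$ and $\rho z<\Lambda^6$. Hence

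$$
\gamma\tau_I\le2J\Lambda^6,\qquad \kappa_I\le4J\Lambda^6/z_j .
$$

Append those thin octaves one at a time, and then $I$, to an optimal partition of the first $i$ octaves. This gives $\psi_j\le\psi_i\max\{1,4J\Lambda^{-4}/z_j\}$, and therefore

$$
4z_j\psi_j\le48\Lambda^{-3}\psi_i\le\psi_i/(2J).
$$

This proves (12) if $i=0$ or $\Lambda^4z_i\ge16$.

Otherwise $z_i<1$, so $I$ contains all the octaves $i+1,\dots,j$. Also $\log M_i\ge\Lambda^4z_i/32$. Let $I'$ be the last band in an optimal partition of the first $i$ octaves. Then $\gamma\tau_{I'}\ge\rho_iz_i/2\ge\Lambda^6/2$. It follows that

$$
\tau_{I'\cup I}\le5J\tau_{I'},\qquad \kappa_{I'\cup I}\le10J\,(z_i/z_j)\,\kappa_{I'}.
$$

Replacing $I'$ by $I'\cup I$ gives $\psi_j\le10J(z_i/z_j)\psi_i$. Thus

$$
4z_j\psi_j\le1280J\Lambda^{-4}\psi_i\log M_i\le P/J.
$$

This proves (12) in the remaining case. ∎

Let $\mathbf v_{t,j}$ be the restriction of $\mathbf v_t$ to octave $j$, and define

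$$
\Phi_t=\prod_{j\text{ thick}}\Big(\frac{\|\mathbf v_{0,j}\|^2}{\|\mathbf v_{t,j}\|^2}\Big)^{\psi_j/W}.
$$

Condition on the past, the rule's randomness and $\chi_t$. By (3), these determine $\gamma_t$. With $\gamma=\gamma_t\chi_t^2/B$,

$$
\mathbf v_{t+1}=(\mathbf I-\gamma\mathbf H)\mathbf v_t-\frac{\gamma\|\mathbf r_t\|}{\chi_t}\boldsymbol\zeta_t .
$$

On octave $j$, the covariance of $\boldsymbol\zeta_t$ is at most $\mathbf I$ and has trace at least $d_j-1$. For thick $j$, Lemma C.2 gives the conditional bound

$$
\mathbb E\|\mathbf v_{t+1,j}\|^{-2}\le\Big(\|(\mathbf I-\gamma\mathbf H)\mathbf v_{t,j}\|^2+\frac{\gamma^2\|\mathbf r_t\|^2(d_j-5)}{\chi_t^2}\Big)^{-1}.
$$

In particular, these components almost surely never vanish.

Suppose $\chi_t\le\Lambda\sqrt B$. If $\gamma>0$, use $\|\mathbf r_t\|\ge L_j\|\mathbf v_{t,j}\|/2$ and $d_j-5\ge d_j/2$ to bound the right side by $M_j^{-1}\|\mathbf v_{t,j}\|^{-2}$. If $\gamma\le0$, it is at most $\|\mathbf v_{t,j}\|^{-2}$. In both cases, Hölder's inequality and Lemma A.3 bound the conditional mean of $\Phi_{t+1}$ by $e^{1/W}\Phi_t$. Therefore

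$$
e^{-t/W}\,\Phi_t\,\mathbf 1\{\chi_{t'}\le\Lambda\sqrt B\text{ for all }t'<t\}
$$

is a nonnegative supermartingale starting at $1$.

If $F(\mathbf w_t)\le\varepsilon$, then $\Phi_t\ge\varepsilon_0/(4\varepsilon)$, because eigenvalues in an octave differ by a factor of at most $2$. For $t<\Psi^-$, we have $e^{-t/W}\ge1/e$. The maximal inequality for nonnegative supermartingales and Gaussian concentration of $\chi_t$ now bound the probability in the theorem by

$$
\frac{4e\,\varepsilon}{\varepsilon_0}+2^{4\Lambda}e^{-(\Lambda-1)^2/2}\le\frac{11\varepsilon}{\varepsilon_0}+2^{-\Lambda}.\qquad∎
$$

### A.4 Proof of Corollary 3.1

The two theorems give $\Psi^-\le T^*\le2\Psi^+$. Take a partition attaining $\Psi^-$, with factors $\phi_I=\max\{1,\Lambda^{-10}\kappa_I\}$. Every band satisfies $\Lambda^{18}\kappa_I\le\Lambda^{28}\phi_I$.

All but at most $\nu$ bands contain an octave with at least $B\Lambda^{38/\xi}$ eigenvalues. For these bands, $\phi_I\ge\Lambda^{28/\xi}$, so $\Lambda^{28}\phi_I\le\phi_I^{1+\xi}$. Multiplying over all bands gives $\Psi^+\le\Lambda^{28\nu}(\Psi^-)^{1+\xi}$. ∎

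## B Two-Layer Networks

**Proof of Theorem 4.1.** We control the Gram matrix by the argument of Du et al. (2019), and then apply Proposition A.1. If a round exhausts its sequence without ending, we stop the algorithm. We will see that this does not happen on the event below.

Let $\mathbf r_t=\mathbf u(t)-\mathbf y$ and $\varrho=2^{3\Lambda+2}n\sqrt{6/(m\delta)}$. Let $S$ be the set of neurons $l$ with $|\langle\mathbf w_l(0),\mathbf x_i\rangle|\le\varrho$ for some $i$. Let $\mathbf H^0$ be the empirical version of $\mathbf H^\infty$ formed from the initial weights. Then

$$
\mathbb E\|\mathbf r_0\|^2\le2n,\qquad \mathbb E|S|\le mn\varrho,\qquad \mathbb E\|\mathbf H^0-\mathbf H^\infty\|_F^2\le n^2/m .
$$

By Markov's inequality, with probability at least $1-\delta$,

$$
\|\mathbf r_0\|^2\le\frac{6n}\delta,\qquad \frac{|S|}m\le\frac{3n\varrho}\delta,\qquad \|\mathbf H^0-\mathbf H^\infty\|\le n\sqrt{\frac3{m\delta}} .
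$$

Work on this event. Since $\|\partial L/\partial\mathbf w_l\|\le\sqrt{n/m}\,\|\mathbf r_t\|$, step $t$ moves each neuron by at most $\eta_t\sqrt{n/m}$.

By Lemma C.1 and Cauchy–Schwarz, the numerators of a round sum to at most $\sqrt2\cdot2^{3\Lambda}R$. The value of $R$ at least halves from round to round. Hence every neuron stays within distance $\varrho$ of its initialization, and only neurons in $S$ can change an activation.

The residual obeys $\mathbf r_{t+1}=\mathbf r_t-\eta_t\mathbf H_t\hat{\mathbf r}_t$ exactly, where

$$
[\mathbf H_t]_{ij}=\frac{\langle\mathbf x_i,\mathbf x_j\rangle}m\sum_l\alpha_{li}\,\mathbf 1\{\langle\mathbf w_l(t),\mathbf x_j\rangle\ge0\}.
$$

Here $\alpha_{li}\in[0,1]$ is the difference quotient of the ReLU between the two successive preactivations of neuron $l$ on $\mathbf x_i$. For $l\notin S$, it can be taken to be the initial activation indicator. Consequently,

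$$
\|\mathbf H_t-\mathbf H^\infty\|\le\frac{3n^2\varrho}\delta+n\sqrt{\frac3{m\delta}}\le\frac{32\cdot2^{6\Lambda}}{\sqrt{m\delta^3}}\le2^{-4\Lambda}.
$$

Put $\mathbf v_t=(\mathbf H^\infty)^{-1}\mathbf r_t$. Then (4) holds with $\mathbf H=\mathbf H^\infty$, $\beta=1$ and $\|\boldsymbol\omega_t\|\le2^{-3\Lambda}$. Within a round, Cauchy–Schwarz bounds the left side of (5) by $2^{-\Lambda}\sqrt{E(a,b)}$.

Proposition A.1 therefore applies with $d=B=n$. It shows that every round ends within $2\Psi^+$ steps. For $B=n$, we have $\tau_I\le2\max_{i\in I}\lambda_i$, so $\Psi^+$ is at most the minimum in the theorem. Each round divides the loss by at least $4$, and the initial loss is at most $3n/\delta$. ∎

## C Technical Lemmas

**Lemma C.1 (Length and Energy).** *For $p\le4\Lambda$, the sequence $U_p$ has length at most $2^p$ and energy at most $2$. Its stage $s$ has energy at most $8\Lambda\,(2^{-s}/(8\Lambda))^2$.*

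*Proof.* Use induction on $p$ and the bound $\sum_{\ell\le2^{4\Lambda}}1/\ell\le4\Lambda$. By (2),

$$
T_p\le2^{p-1}+6\Lambda\cdot4\Lambda\cdot2^{p-q}\le2^p .
$$

The bound for one stage follows from the same harmonic sum. Summing over stages, the energy of $U_p$ exceeds that of $U_{p-1}$ by at most $1/(6\Lambda)$. It is therefore at most $1+p/(6\Lambda)\le2$. ∎

The last lemma is a form of an inverse-moment bound familiar from Stein estimation.

**Lemma C.2 (Inverse Moment).** *Let $\mathbf Y\sim N(\mathbf a,s^2\boldsymbol\Sigma)$, with $0\preceq\boldsymbol\Sigma\preceq\mathbf I$ and $\operatorname{tr}\boldsymbol\Sigma>4$. Then*

$$
\mathbb E\|\mathbf Y\|^{-2}\le\frac1{\|\mathbf a\|^2+s^2(\operatorname{tr}\boldsymbol\Sigma-4)} .
$$

*Proof.* The case $s=0$ is trivial, and otherwise we may scale to $s=1$. For $c\in[0,1]$ and $x\ge0$, concavity gives $\log(1+2cx)\ge c\log(1+2x)$. Diagonalizing $\boldsymbol\Sigma$, we obtain

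$$
\mathbb Ee^{-x\|\mathbf Y\|^2}\le(1+2x)^{-\operatorname{tr}\boldsymbol\Sigma/2}\exp\Big(-\frac{x\|\mathbf a\|^2}{1+2x}\Big).
$$

Integrate over $x>0$ and substitute $y=2x/(1+2x)$. Since $1-y\le e^{-y}$,

$$
\mathbb E\|\mathbf Y\|^{-2}\le\frac12\int_0^1(1-y)^{\operatorname{tr}\boldsymbol\Sigma/2-2}e^{-y\|\mathbf a\|^2/2}\,dy\le\frac1{\|\mathbf a\|^2+\operatorname{tr}\boldsymbol\Sigma-4}.\qquad∎
$$
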